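# Near-Optimal Active-Set Identification for Smooth Convex Minimization over the Simplex and the ℓ₁-Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many first-order oracle calls are needed to find the active set when a convex function is minimized over the unit simplex. The gradient is assumed to be $L$-Lipschitz on $\mathbb R^n$ in the Euclidean norm. Let $k^*$ be the least integer $k\ge1$ such that at most $k$ KKT multipliers are smaller than $L/k^3$. We describe a deterministic method that knows only $L$ and, after $O(k^*\log^6 2k^*)$ calls, has correctly fixed to zero all but at most $2k^*$ variables. Neither strong convexity nor strict complementarity is required.

If the smallest positive multiplier is known and equals $L/K$, with $K\ge1$, then the set of positive multipliers is found with $\min\{k^*,K^{2/3}\}$ calls, up to powers of $\log 2K$. A matching lower bound holds for every multiplier vector and all randomized algorithms. The same index determines the cost of approximate minimization. The results extend to the ℓ₁-ball, and the upper bounds extend to polytopes with $n$ vertices at the price of a factor $\sqrt{\log n}$. Only oracle calls are counted.

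**Keywords.** Active-set methods. Oracle complexity. Safe screening. Unit simplex. ℓ₁-ball.

**AMS subject classifications.** 65K05. 90C25. 90C60.

## 1 Introduction

Consider the problem

$$\min_{x\in\Delta} f(x),\qquad \Delta=\{x\in\mathbb R^n:\ e^Tx=1,\ x\ge0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. An algorithm accesses $f$ through *calls*, each of which returns $f(x)$ and $\nabla f(x)$ at one point.

Active-set methods try to make (1) as cheap as the smaller problem posed on the optimal face. Cristofari, De Santis, Lucidi and Rinaldi [8] estimate that face from approximate KKT multipliers. They show that, under strict complementarity, their estimate is exact in some neighborhood of a stationary point. Their analysis leaves open how much it costs to obtain a correct estimate.

Finite identification by Frank-Wolfe variants is proved in [2]. Iteration bounds are known for the proximal gradient method [21], the away-step Frank-Wolfe method [3, 11] and a coordinate method [7]. These concern particular algorithms, and their explicit forms for convex problems involve a strong convexity or growth constant.

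Without such a constant, one can solve (1) accurately and then test the multipliers, as in safe screening [9]. If the smallest positive multiplier is $L/K$, accuracy of order $L/K^2$ suffices. This takes $O(K^2)$ calls with the Frank-Wolfe method, $O(K)$ with an accelerated method [20], and $O(n\log K)$ with cutting planes [4]. Recent work exploits the mismatch between the ℓ₁ geometry of the feasible set and the Euclidean regularity of the objective [6, 15, 22]. A rate $T^{-3}$ after $T$ calls, obtained in [22] for quadratics (see [15] for general smooth problems), lowers the count to about $K^{2/3}$. None of these last four bounds benefits from a small optimal face. We know of no earlier lower bound for identification that covers all first-order methods.

We show that the cost is governed by one number computed from the multiplier vector $\mu^*$:

$$k^*=\min\big\{k\in\mathbb N,\ k\ge1:\ |\{i:\mu_i^*<L/k^3\}|\le k\big\}.\tag{2}$$

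Our results for problem (1) are the following.

- With $O(k^*\log^62k^*)$ calls and no knowledge of $k^*$, the problem can be reduced to at most $2k^*$ variables (Theorem 1). Thus $k^*$ replaces $n$ in the cutting-plane bound.
- Up to logarithmic factors, accuracy $\varepsilon$ costs $\min\{k^*,(L/\varepsilon)^{1/3}\}$ calls. Given $K$, finding the set of positive multipliers costs $\min\{k^*,K^{2/3}\}$ calls (Theorem 2).
- Both bounds are optimal for *every* multiplier vector, even among randomized algorithms that know this vector up to a permutation (Theorem 3).

In particular, if at most $s<n$ multipliers vanish and the others are at least $L/K$, the worst-case cost of identification is

$$\min\{\,n,\ s+K^{1/3},\ K^{2/3}\,\}$$

up to powers of $\log 2K$. The index (2) can be smaller still. For $\mu_i^*=(i-1)L/n$ we have $K=n$ and $k^*=\lceil n^{1/4}\rceil$, whereas the best of the bounds above is $n^{2/3}$.

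The main difficulty is that, without a growth condition, a nearly optimal point may be zero on large components of every solution. We find such components by rewarding mass placed outside the working set. The reward per variable is capped, and the cap is doubled repeatedly. An averaging argument shows that $O(\log 2k^*)$ rewarded subproblems halve the mass that any solution has outside the working set.

Section 2 develops the estimate and this halving property. Section 3 gives the algorithm, and Section 4 contains the upper and lower bounds. Section 5 treats the ℓ₁-ball and other polytopes. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $e$ for the vector of ones, and $\Pi_C$ for the projection onto a closed convex set $C$. The optimal value and solution set of (1) are $f^*$ and $X^*$. All constants in $O(\cdot)$ are absolute.

## 2 Active-set estimate

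For all $x,y\in\mathbb R^n$ we have [20, Theorem 2.1.5]

$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\frac L2\|x-y\|^2.\tag{3}$$

Taking $x,y\in X^*$ shows that $\nabla f$ has a single value $g^*$ on $X^*$.

**Definition 1.** The *multipliers* of (1) are $\mu_i^*=g_i^*-\min_jg_j^*$. The *active set* is $A^*=\{i:\mu_i^*>0\}$, and the *multiplier index* is the integer $k^*$ in (2).

For $x^*\in X^*$, optimality gives $(g^*)^Tx^*=\min_jg_j^*$. Convexity then gives

$$f(x)-f^*\ge (g^*)^T(x-x^*)=(\mu^*)^Tx,\qquad x\in\Delta.\tag{4}$$

So the variables in $A^*$ vanish at every solution. Under strict complementarity at $x^*$, the set $A^*$ consists exactly of the zero components of $x^*$, and it agrees with the active set of [8]. Note also that $k^*\le n$, and that the inequality in (2) holds for all $k\ge k^*$.

### 2.1 Accuracy of the multiplier functions

We use the multiplier functions of [8] and the Frank-Wolfe gap:

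$$\mu_i(x)=\nabla f(x)^T(e_i-x),\qquad G(x)=-\min_i\mu_i(x).$$

By convexity, $f(x)-f^*\le G(x)$ on $\Delta$. The next estimate is of the kind used in safe screening [9].

**Proposition 1.** *Let $x\in\Delta$ satisfy $f(x)-f^*\le\varepsilon\le L$. Then $|\mu_i(x)-\mu_i^*|\le3\sqrt{L\varepsilon}$ for all $i$, and $G(x)\le3\sqrt{L\varepsilon}$.*

*Proof.* For $x^*\in X^*$,

$$\mu_i(x)-\mu_i^*=(\nabla f(x)-g^*)^T(e_i-x)-(g^*)^T(x-x^*).$$

By (4), $0\le(g^*)^T(x-x^*)\le\varepsilon$. Hence (3) gives $\|\nabla f(x)-g^*\|\le\sqrt{2L\varepsilon}$. Since $\|e_i-x\|\le\sqrt2$, the error is at most $2\sqrt{L\varepsilon}+\varepsilon$. The bound on $G(x)$ follows from $\mu^*\ge0$. □

### 2.2 Halving property of the working set

For $W\subseteq\{1,\dots,n\}$ and $\rho\in(0,1]$, let

$$X(W,\rho)=\Big\{x\in\Delta:\ \sum_{i\notin W}x_i\le\rho\Big\}.$$

Fix a nonempty set $X=X(W,\rho)$ and a number $\beta>0$. For $U\supseteq W$ and $\theta>0$, define

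$$B_{U,\theta}(x)=\sum_{i\notin U}\min\{x_i,\theta\},\qquad Q(U,\theta)=\max_{x\in X}\big\{\beta B_{U,\theta}(x)-f(x)+f^*\big\}.$$

The reward $B_{U,\theta}$ is concave, so this is a convex optimization problem. Capped sums were used in [10] to find the always-active constraints of a linear system. Here the important fact is that one approximate solution lets us double the cap while barely increasing $Q$.

**Lemma 1.** *Let $\gamma\in(0,1)$, and let $\hat x\in X$ minimize $f-\beta B_{U,\theta}$ over $X$ up to an error $\beta\gamma\rho$. Put $U'=U\cup\{i:\hat x_i>\gamma\theta\}$. Then*

$$Q(U',\theta)\le Q(U,\theta/2)+\beta\gamma\rho.$$

*Proof.* Let $x\in X$ attain $Q(U',\theta)$, and let $\bar x=(\hat x+x)/2\in X$. For $i\in U'\setminus U$ we have $\min\{\hat x_i+x_i,\theta\}\ge\min\{\hat x_i,\theta\}$. For $i\notin U'$ we have

$$\min\{\hat x_i+x_i,\theta\}\ge\hat x_i+(1-\gamma)\min\{x_i,\theta\},$$

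because the right-hand side is at most $\hat x_i+x_i$ and at most $\gamma\theta+(1-\gamma)\theta$. Summing over $i\notin U$ and using $B_{U',\theta}(x)\le\rho$, we obtain

$$2B_{U,\theta/2}(\bar x)\ge B_{U,\theta}(\hat x)+B_{U',\theta}(x)-\gamma\rho.$$

Together with $2f(\bar x)\le f(\hat x)+f(x)$, this gives

$$2Q(U,\theta/2)\ge\big(Q(U,\theta)-\beta\gamma\rho\big)+Q(U',\theta)-\beta\gamma\rho.$$

Finally, $Q(U,\theta)\ge Q(U',\theta)$ because $U\subseteq U'$. □

**Proposition 2.** *Let $k$ be a power of two, and set*

$$\beta=L/k^3,\qquad J=\log_2(4k),\qquad\gamma=1/(4J),\qquad\theta_j=2^{j-J}\rho.\tag{5}$$

*Let $W_0=W$. For $j=1,\dots,J$, let $x^j\in X$ minimize $f-\beta B_{W_{j-1},\theta_j}$ over $X$ up to an error $\beta\gamma\rho$, and put $W_j=W_{j-1}\cup\{i:x_i^j>\gamma\theta_j\}$. Then:*

*(i) $|W_J|\le|W|+16Jk$;*

*(ii) if $k\ge k^*$ and $X^*\subseteq X$, then $X^*\subseteq X(W_J,\rho/2)$.*

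*Proof.* Since $x^j$ has mass at most $\rho$ outside $W$, step $j$ adds at most $\rho/(\gamma\theta_j)=4J\,2^{J-j}$ indices. Summing gives (i).

For (ii), at most $k$ indices have $\mu_i^*<\beta$. By (4), every $x\in X$ therefore satisfies

$$\beta B_{W,\theta_0}(x)\le\beta k\theta_0+(\mu^*)^Tx\le\beta\rho/4+f(x)-f^*.$$

Thus $Q(W_0,\theta_0)\le\beta\rho/4$. Applying Lemma 1 $J$ times gives $Q(W_J,\rho)\le\beta\rho/2$.

Now let $x^*\in X^*$. Its components outside $W$ are at most $\rho$, so

$$\beta\sum_{i\notin W_J}x_i^*=\beta B_{W_J,\rho}(x^*)\le Q(W_J,\rho)\le\beta\rho/2.\qquad\square$$

## 3 Algorithmic framework

Algorithm 1 guesses $k^*$ by doubling. For each guess, it applies Proposition 2 repeatedly and then tests the resulting estimate.

It uses a routine $\mathrm{SOLVE}(W,\rho,\psi,\varepsilon)$ that minimizes $f+\psi$ over $X(W,\rho)$ up to an error $\varepsilon$. Here $\psi$ is an explicitly known continuous convex function.

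**Algorithm 1** (AS-SCREEN)

1. For $k=1,2,4,\dots$
2. &emsp;Define $\beta,J,\gamma$ by (5), and set $W=\{1\}$, $\rho=1$

   &emsp;*Enlargement of the working set:*
3. &emsp;While $\rho>2^{-8}k^{-6}$
4. &emsp;&emsp;Set $W_0=W$
5. &emsp;&emsp;For $j=1,\dots,J$
6. &emsp;&emsp;&emsp;Set $\theta_j=2^{j-J}\rho$ and $x^j=\mathrm{SOLVE}(W,\rho,-\beta B_{W_{j-1},\theta_j},\beta\gamma\rho)$
7. &emsp;&emsp;&emsp;Set $W_j=W_{j-1}\cup\{i:x_i^j>\gamma\theta_j\}$
8. &emsp;&emsp;Set $W=W_J$ and $\rho=\rho/2$

   &emsp;*Test of the estimate:*
9. &emsp;Set $x=\mathrm{SOLVE}(W,\rho,0,L\rho^2)$ and $N=\{i:\mu_i(x)\le\beta/2\}$
10. &emsp;If $G(x)\le\beta^2/(64L)$ and $|N|\le k$, return $N$

All feasible sets passed to SOLVE contain $e_1$, so they are nonempty. We need the cost of SOLVE to be the *sum* of a term for the variables in $W$ and a term for the others. The rest of this section constructs such a routine.

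### 3.1 Cuts with a margin

Fix a nonempty $X=X(W,\rho)$ and $\varepsilon\in(0,L]$. Put

$$m=\Big\lceil\Big(\frac{L\rho^2}{\varepsilon}\Big)^{1/3}\Big\rceil,\quad b=\frac\rho m,\quad M=\Big\lceil3\Big(m+2+|W|\ln\frac1b\Big)\Big\rceil,\quad R=2b\ln(3M).\tag{6}$$

The Laplace law of scale $c$ has density $(2c)^{-1}\exp(-|t|/c)$. Let $\nu$ be the product of Laplace laws on $\mathbb R^n$, with scale $1$ for $i\in W$ and scale $b$ for $i\notin W$.

A sequence of *central cuts* starts from $P_0=\mathbb R^n$ and sets

$$P_t=P_{t-1}\cap\{y:a_t^T(y-p_t)\le0\},$$

where $\|a_t\|=1$ and $p_t$ is the centroid of $\nu$ restricted to $P_{t-1}$. Weighted centroids have been used in a related way for chasing nested convex bodies [5].

We rely on Grünbaum's inequality in the following form [16]: under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/\mathrm e$.

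**Lemma 2.** *For any $M$ central cuts, no point $x\in X$ satisfies $a_t^T(x-p_t)\le-R$ for all $t=1,\dots,M$.*

*Proof.* Grünbaum's inequality gives $\nu(P_M)\le(1-1/\mathrm e)^M<\exp(-M/3)$.

Suppose that such an $x$ exists. Let $\nu_x$ be the product of Laplace laws of scale $b$, centered at $x$. Since $b\le1$, the triangle inequality gives, at every point,

$$\frac{d\nu}{d\nu_x}\ge\prod_{i\in W}b\exp(-x_i)\prod_{i\notin W}\exp(-x_i/b)\ge b^{|W|}\exp(-1-m).$$

For $y\sim\nu_x$ and a unit vector $a$,

$$\mathbb E\exp\Big(\frac{a^T(y-x)}{2b}\Big)=\prod_i\Big(1-\frac{a_i^2}4\Big)^{-1}\le\frac43.$$

By Markov's inequality, $a^T(y-x)>R$ has probability at most $4/(9M)$. If $y\notin P_M$, this event occurs for some $a=a_t$. Therefore $\nu_x(P_M)\ge1/2$, and

$$\nu(P_M)\ge\tfrac12b^{|W|}\exp(-1-m)\ge\exp(-M/3).$$

This is a contradiction. □

### 3.2 Solution of the subproblems

Write $\Phi=f+\psi$ and $\Phi^*=\min_X\Phi$. Each iteration of Algorithm 2 either makes a cut with margin $R$ or decreases $\Phi$. The descent step is adapted from Lan's accelerated level method [14].

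**Algorithm 2** $\mathrm{SOLVE}(W,\rho,\psi,\varepsilon)$

1. Choose $y\in X$ and $u\in\operatorname{Argmin}_{z\in X}\{\nabla f(y)^Tz+\psi(z)\}$
2. For $\eta=L/2,L/4,\dots$, ending with the first value $\eta\le\varepsilon$
3. &emsp;Set $\alpha=\min\{1,\eta/(4LR^2)\}$ and $P=\mathbb R^n$
4. &emsp;Repeat until $M$ cuts have been made in this stage
5. &emsp;&emsp;Let $p$ be the centroid of $\nu$ on $P$, and set $q=\Pi_X(p)$, $y=u+\alpha(q-u)$
6. &emsp;&emsp;Set $C=\{z\in X:f(y)+\nabla f(y)^T(z-y)+\psi(z)\le\Phi(u)-\eta\}$
7. &emsp;&emsp;If $C=\emptyset$, end the stage; otherwise set $z=\Pi_C(p)$
8. &emsp;&emsp;If $\|z-p\|\le R$, set $u=u+\alpha(z-u)$ &emsp;*(descent)*
9. &emsp;&emsp;Else set $P=P\cap\{v:(p-z)^T(v-p)\le0\}$ &emsp;*(cut)*
10. Return $u$

**Proposition 3.** *Algorithm 2 returns $u\in X$ with $\Phi(u)\le\Phi^*+\varepsilon$. All its calls are at points of $X$, and their number is*

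$$O\Big(\big(|W|+\lceil(L\rho^2/\varepsilon)^{1/3}\rceil\big)\Lambda^2\Big),\qquad\Lambda=\ln\frac{(2+|W|)L}{\rho\varepsilon}.$$

*Proof.* Since $\Delta$ has diameter at most $\sqrt2$, (3) gives $\Phi(u)\le\Phi^*+L$ after Step 1. We show that a stage that starts with $\Phi(u)\le\Phi^*+2\eta$ ends with $\Phi(u)\le\Phi^*+\eta$.

Consider a descent step from $u$ to $u^+$. Since $z\in X$, we have $\|q-p\|\le\|z-p\|\le R$. Thus $\|u^+-y\|=\alpha\|z-q\|\le2\alpha R$. Let $l$ be the linearization of $f$ at $y$. By (3), convexity and $z\in C$,

$$\begin{aligned}\Phi(u^+)&\le(1-\alpha)\big(l(u)+\psi(u)\big)+\alpha\big(l(z)+\psi(z)\big)+2L\alpha^2R^2\\&\le\Phi(u)-\alpha\eta+2L\alpha^2R^2\le\Phi(u)-\alpha\eta/2.\end{aligned}$$

So the stage has at most $4/\alpha$ descent steps, and it terminates.

Suppose that it ends with $\Phi(u)>\Phi^*+\eta$. Since $\Phi(u)$ never increases, a minimizer $x$ of $\Phi$ over $X$ belongs to every set $C$ of the stage. None of these sets is then empty, so $M$ cuts were made. At each cut, put $a=(p-z)/\|p-z\|$. The projection inequality $a^T(x-z)\le0$ gives $a^T(x-p)<-R$. This contradicts Lemma 2.

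There are $S=O(\Lambda)$ stages, and the last value of $\eta$ is at least $\varepsilon/2$. The total number of descent steps is therefore at most

$$4S+64LR^2/\varepsilon\le4S+256\,m\ln^2(3M).$$

There are at most $SM$ cuts, and each iteration needs at most two calls. The bound follows from $M=O((m+|W|)\Lambda)$ and $\ln(3M)=O(\Lambda)$. □

**Remark 1.** For $W=\emptyset$ and $\rho=1$, Proposition 3 gives the rate $T^{-3}$ up to logarithms. We do not claim that special case as new; see [6, 15, 22].

**Remark 2.** Between calls, the method computes centroids and solves explicit convex problems. We treat these operations as exact. Centroids can be approximated by sampling [1, 16], but we do not analyze the arithmetic cost.

## 4 Global complexity analysis

### 4.1 Upper bounds

**Theorem 1.** *Let $f$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$. Given only $L$, Algorithm 1 stops after $O(k^*\log^62k^*)$ calls, all at feasible points. Its output satisfies $|N|\le2k^*$ and*

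$$\{i:\mu_i^*=0\}\subseteq N\subseteq\{i:\mu_i^*<L\}.$$

*In particular, every solution of (1) vanishes outside $N$.*

*Proof.* We first bound the cost of any guess $k$. The loop at Step 3 runs $8+6\log_2k=O(J)$ times. By Proposition 2(i), $|W|=O(kJ^2)$ throughout. In each use of SOLVE we have $\Lambda=O(J)$ and $L\rho^2/\varepsilon\le4Jk^3$. So each use costs $O(kJ^4)$ calls, and the guess costs $O(kJ^6)$.

Next, suppose that $G(x)\le\beta^2/(64L)$ at Step 10. Proposition 1 gives $|\mu_i(x)-\mu_i^*|\le3\beta/8$ for all $i$. Hence

$$\{i:\mu_i^*=0\}\subseteq N\subseteq\{i:\mu_i^*<\beta\}.\tag{7}$$

This proves the stated inclusions whenever the algorithm stops.

Finally, let $k\ge k^*$. By induction and Proposition 2(ii), $X^*\subseteq X(W,\rho)$ throughout the guess. At Step 9 we thus have $f(x)-f^*\le L\rho^2$, with $\rho=2^{-8}k^{-6}$. Proposition 1 gives

$$G(x)\le3L\rho\le\beta^2/(64L).$$

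By (7) and (2), $|N|\le k$, so the test succeeds. The algorithm therefore stops with $k<2k^*$. Summing the costs over the guesses completes the proof. □

**Theorem 2.** *Let $f$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$. The following can be done deterministically, with calls at feasible points only.*

*(i) Given $L$ and $\varepsilon\in(0,L]$, a point $x\in\Delta$ with $f(x)\le f^*+\varepsilon$ is found with*

$$O\big(H\log^62H+H\log(2L/\varepsilon)\big)\ \text{calls},\qquad H=\min\{k^*,(L/\varepsilon)^{1/3}\}.$$

*(ii) Given $L$ and $K\ge1$ such that every positive multiplier is at least $L/K$, the set $A^*$ is found with $O(\min\{k^*,K^{2/3}\}\log^62K)$ calls.*

*Proof.* (i) Run Algorithm 1 for the guesses $k\le(L/\varepsilon)^{1/3}$ only. This costs $O(H\log^62H)$ calls.

If it does not stop, then $k^*>\frac12(L/\varepsilon)^{1/3}$. In that case $\mathrm{SOLVE}(\emptyset,1,0,\varepsilon)$ finishes with $O(H\log^22H)$ calls.

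If it returns $N$, then $|N|\le2H$, and the face indexed by $N$ contains $X^*$. On this face, (3) gives $f(x)-f^*\le(\mu^*)^Tx+L\le2L$. In dimension $d\ge1$, the center-of-gravity method has error at most $(1-1/\mathrm e)^{t/d}$ times the range of the objective after $t$ calls [4, Theorem 2.1]. So $O(H\log(2L/\varepsilon))$ further calls suffice.

(ii) Apply (i) with $\varepsilon=L/(64K^2)$. By Proposition 1, $|\mu_i(x)-\mu_i^*|\le3L/(8K)$. Hence $A^*=\{i:\mu_i(x)>L/(2K)\}$. □

### 4.2 Lower bounds

We smooth a maximum of affine functions, as in [12]. The offsets of these functions are exponential random variables, a device also used in graph decomposition [18].

Let $30\le m\le n$, $I=\{1,\dots,m\}$ and $r=1/(40m^2)$. Put

$$D=\Big\{z\in\mathbb R^n:\ \sum_{i\in I}z_i\ge\tfrac12,\ \ \|z_I\|_1\le2,\ \ 0\le z_i\le2\text{ for }i\notin I\Big\}.$$

For a finite convex function $\varphi$, define

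$$E_\varphi(x)=\min_{z\in D}\Big\{\varphi(z)+\frac1{2r}\|x-z\|^2\Big\},$$

and let $z_\varphi(x)$ be the minimizer. This Moreau envelope is convex. Its gradient is $(x-z_\varphi(x))/r$, which is $(1/r)$-Lipschitz on $\mathbb R^n$.

Let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean $mr$, and let

$$\varphi_0(z)=\max_{i\in I}(z_i-\xi_i).$$

We say that a call at $x$ *exposes* the indices that attain this maximum at $z_{\varphi_0}(x)$.

**Lemma 3.** *A deterministic algorithm making $T$ calls to $E_{\varphi_0}$, anywhere in $\mathbb R^n$, exposes at most $3T$ indices in expectation.*

*Proof.* We disclose the offsets gradually. We maintain the following property: given the history, the undisclosed $\xi_i$ are independent, and each is a known constant plus an exponential variable of mean $mr$.

For a call at $x$, put $y=\Pi_D(x)$. The optimality condition gives $z_{\varphi_0}(x)=\Pi_D(x-rv)$ for a subgradient $v$ of $\varphi_0$. Since $\|v\|\le1$, this point lies within distance $r$ of $y$.

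If undisclosed indices remain, first disclose the one with the largest value of $y_i-\xi_i$, together with that value $w$. Then disclose every other index with $y_i-\xi_i\ge w-2r$, together with its offset.

After the first disclosure, each remaining $\xi_i$ is conditioned to exceed a known constant that is at least $y_i-w$. By the memoryless property, it is disclosed with probability at most $2r/(mr)=2/m$. So at most three indices are disclosed in expectation. The others are only conditioned on new lower bounds, which preserves the stated property.

No undisclosed index attains the maximum at any point within distance $r$ of $y$. Therefore the disclosed data determine the answer to the call, and every exposed index has been disclosed. □

Let $\mu\in\mathbb R^n$ satisfy $\min_i\mu_i=0$. Denote by $\mathcal F(\mu,L)$ the class of convex functions with $L$-Lipschitz gradient on $\mathbb R^n$ whose multiplier vector is a permutation of $\mu$. All these functions have the same index $k^*$.

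**Theorem 3.** *Consider a randomized algorithm that knows $\mu$ and $L$ and makes at most $T$ calls, anywhere in $\mathbb R^n$.*

*(i) If, for every $f\in\mathcal F(\mu,L)$, it returns with probability at least $3/4$ a point $x\in\Delta$ with $f(x)\le f^*+\varepsilon$, then*

$$T\ge\tfrac1{600}\min\{k^*,(L/\varepsilon)^{1/3}\}-2.$$

*(ii) Let $\mu\ne0$ have smallest positive entry $\delta$, and put $K=\max\{1,L/\delta\}$. If, for every $f\in\mathcal F(\mu,L)$, it returns $A^*$ with probability at least $3/4$, then*

$$T\ge\tfrac1{600}\min\{k^*,K^{2/3}\}-2.$$

*Both bounds remain valid when $f$ is promised to have a unique minimizer on $\Delta$, satisfying strict complementarity.*

*Proof.* Let $H$ be the minimum in the bound to be proved, and let $m$ be the largest integer with $20m<H$. If $m<30$, the bound is trivial. Otherwise it suffices to rule out $T\le m/30-1$. We construct a random function in the class on which every deterministic algorithm with this many calls succeeds with probability at most $0.7$.

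Rescale $f,\mu,L,\varepsilon$ by a common factor so that $L=1/r$. Since $20m<k^*$, more than $20m$ entries of $\mu$ are smaller than

$$L/(20m)^3=1/(200m).$$

*Construction.* Draw $j\in I$ and $t\in\{m+1,m+2\}$ uniformly, independently of each other and of $\xi$. We define a permutation $g$ of $\mu$ and a vector $a$, in two cases.

- **Case A:** part (i), or part (ii) when $\mu$ has exactly one zero. Place the $m$ smallest entries of $\mu$ in $I$, with $g_j=0$. Place the others outside $I$ in a fixed order. Set $a_I=0$, and $a_i=g_i$ for $i\notin I$.
- **Case B:** part (ii) when $\mu$ has at least two zeros. Set $g_t=0$, and give the value $\delta$ to the other index in $\{m+1,m+2\}$. Place the $m$ smallest remaining entries in $I$, with $g_j=0$, and the rest in a fixed order. Set $a_I=0$, $a_{m+1}=a_{m+2}=\delta$, and $a_i=g_i$ elsewhere.

In both cases $a\ge0$, and $a$ does not depend on $(j,t)$. The vector $d=g-a$ satisfies $0\le d_i\le1/(200m)$ on $I$. It vanishes outside $I$, except for $d_t=-\delta$ in Case B. In that case $K^{2/3}>20m$, so

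$$r\delta=1/K\le1,\qquad r\delta^2=L/K^2\le1/(200m).\tag{8}$$

Let $\bar x\in\Delta$ be uniform on the zeros of $g$. For a small $\eta>0$, define

$$x^*=(1-\eta)e_j+\eta\bar x,\qquad z^*=x^*-rd,$$

$$\ell(z)=\frac1{8m}+d^T(z-z^*)+\eta\|z-z^*\|,$$

$$\varphi(z)=\max\Big\{\ell(z),\ \max_{i\in I\setminus\{j\}}(z_i-\xi_i)\Big\},\qquad f(x)=a^Tx+E_\varphi(x).$$

We take $\eta<1/(8m)$ small enough that

$$z^*\in D,\qquad \ell(z)<\frac1{4m}\quad\text{for all }z\in D.\tag{9}$$

The first condition can be met because $\|z_I^*-(e_j)_I\|_1\le2\eta+r/200$ and, in Case B, $0\le z_t^*\le\eta+r\delta$. For the second, $D$ is bounded, and the indices in $I$ contribute at most $4/(200m)$ to $d^T(z-z^*)$. In Case B, the index $t$ contributes at most $\delta z_t^*\le\delta\eta+1/(200m)$, by (8).

*Membership in the class.* For $i\in I\setminus\{j\}$ we have $z_i^*-\xi_i\le\eta<\ell(z^*)$. Thus $\varphi(z^*)=\ell(z^*)$ and $d\in\partial\varphi(z^*)$. It follows that $z_\varphi(x^*)=z^*$ and $\nabla f(x^*)=g$.

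The support of $x^*$ is exactly the zero set of $g$. So $x^*$ solves (1), with multiplier vector $g$ and strict complementarity. Moreover,

$$f^*=a^Tx^*+\frac1{8m}+\frac r2\|d\|^2.\tag{10}$$

For $x\in\Delta$ and $z=z_\varphi(x)$, using $\varphi\ge\ell$ and completing the square gives

$$f(x)\ge f^*+g^Tx+\eta\|z-z^*\|+\frac1{2r}\|x-rd-z\|^2.$$

Hence $x^*$ is the only solution.

*Indistinguishability.* Run the algorithm on the reference function $f_0(x)=a^Tx+E_{\varphi_0}(x)$. In part (i), count its output as one more call. This run is independent of $(j,t)$. By Lemma 3, it exposes $j$ with probability at most $3(T+1)/m\le0.1$. By Markov's inequality, $\sum_{i\in I}\xi_i>1/4$ with probability at most $0.1$.

Suppose that neither event occurs. For $z\in D$,

$$\varphi_0(z)\ge\frac1m\sum_{i\in I}(z_i-\xi_i)\ge\frac1{4m}>\ell(z).\tag{11}$$

At each call $x$, the index $j$ does not attain the maximum at $z_{\varphi_0}(x)$. So $\varphi=\varphi_0$ near that point. It is therefore a local, and hence the global, minimizer in the definition of $E_\varphi(x)$. Thus $f$ and $f_0$ have the same value and gradient at every call. The two runs coincide with probability at least $0.8$.

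*Conclusion.* In part (i), $a^Tx^*=0$, and (10) gives $f^*\le3/(20m)$. On the event just described, (11) shows that a feasible output has value at least $1/(4m)$. Its error is at least $1/(10m)$, whereas $\varepsilon<1/(200m)$. So the success probability is at most $0.2$.

In part (ii), the set $A^*$ determines $j$ in Case A and $t$ in Case B. The output of the reference run is therefore correct for $f$ with probability at most $1/2$. So the success probability is at most $0.7$. □

**Corollary 1.** *Let $1\le s<n$ and $K\ge1$. Consider the problems (1) with at most $s$ zero multipliers and all other multipliers at least $L/K$. Put*

$$H=\min\{n,\ s+K^{1/3},\ K^{2/3}\}.$$

*Given $L$ and $K$, the set $A^*$ can be found deterministically with $O(H\log^62K)$ calls. Every randomized algorithm with success probability at least $3/4$ needs at least $H/1200-2$ calls in the worst case.*

*Proof.* Each such problem has $k^*\le\min\{n,\max\{s,\lceil K^{1/3}\rceil\}\}$. Equality holds when $\mu$ has $s$ zeros and all its other entries equal $L/K$. Apply Theorems 2(ii) and 3(ii). □

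**Remark 3.** Convexity, which is not required in [8], cannot be dropped here. Take the function $f$ of Case A with $\mu=(0,L/n^3,\dots,L/n^3)$. Then $k^*=n$, $m$ is of order $n$, and $x^*=e_j$. Let

$$F(x)=f(x)-\tfrac L2\max\{0,x_j-\tfrac12\}^2.$$

This is a difference of convex functions with $L$-Lipschitz gradients, so $\nabla F$ is $L$-Lipschitz. We have $\nabla F(x)^T(e_j-x)<0$ for all feasible $x\ne e_j$. Thus $e_j$ is the only stationary point, and its positive multipliers exceed $L/2$, so its index is at most two.

A feasible point has at most one component above $1/2$. If that component is also counted as exposed, the proof above shows that $\Omega(n)$ feasible calls are needed to find $j$.

## 5 Extension to the ℓ₁-ball and to other polytopes

Let $h$ be convex, with $L$-Lipschitz gradient on the whole space. We first consider

$$\min\{h(x):\ \|x\|_1\le\tau\}.\tag{12}$$

Let $\bar g$ be the common gradient at the solutions, and put

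$$\bar\mu_i=\tau(\|\bar g\|_\infty-|\bar g_i|),\qquad\bar L=\tau^2L.$$

Define $k^*$, $K$ and $A^*$ from $(\bar\mu,\bar L)$ as before.

**Theorem 4.** *For problem (12), all but at most $4k^*$ variables can be correctly fixed to zero with $O(k^*\log^62k^*)$ calls. The bounds on the number of calls in Theorems 2 and 3 hold with $(\bar\mu,\bar L)$ in place of $(\mu^*,L)$.*

*Proof.* As in [8], we pass to $f(u,v)=h(\tau(u-v))$ on the simplex of $\mathbb R^{2n}$. Its gradient is $2\bar L$-Lipschitz, and its multipliers are $\tau(\|\bar g\|_\infty\pm\bar g_i)$.

The smaller multiplier of each pair is $\bar\mu_i$. So at most $2k^*$ of them lie below $2\bar L/(2k^*)^3$, and the index of the new problem is at most $2k^*$. If $\bar\mu\ne0$, the smallest positive multiplier is unchanged. If $\bar\mu=0$, the rule in the proof of Theorem 2(ii), applied to the smaller multiplier of each pair, correctly returns the empty set. Theorems 1 and 2 now give the upper bounds.

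For the lower bounds, rescale to $\tau=1$. Take $f$ from the proof of Theorem 3, and let $h(x)=f(x)-c\,e^Tx$ with $c>\max_i\bar\mu_i$. Then $\nabla h(x^*)=g-ce$. Hence $x^*$ solves (12), with multipliers $g$ and value $f^*-c$.

Theorem 3 allows calls anywhere, so its indistinguishability argument still applies. Finally, $(a-ce)^Tx\ge-c$ on the unit ℓ₁-ball. So the bound on the error of the output is unchanged. □

Now let the feasible set be the convex hull of $v_1,\dots,v_n\in\mathbb R^d$, with $n\ge2$. After a translation and a rescaling, which changes $L$ accordingly, assume that $v_1=0$ and that the diameter is at most $\sqrt2$. Put $V=[v_1\ \cdots\ v_n]$ and $f(x)=h(Vx)$.

The Lipschitz constant of $\nabla f$ can be of order $nL$. The next result avoids this loss.

**Theorem 5.** *Define $k^*$ from the multipliers of $f=h\circ V$ and the Lipschitz constant $L$ of $\nabla h$. Then the conclusions of Theorems 1 and 2 hold, with the numbers of calls to $h$ multiplied by $O(\sqrt{\log n})$.*

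*Proof.* Proposition 1 holds with the same constants: apply (3) to $h$ and use $\|v_i-Vx\|\le\sqrt2$. Proposition 2 does not use smoothness.

In Algorithm 2, take $p\in\mathbb R^d$. Choose $q\in X$ and $z\in C$ so that $Vq$ and $Vz$ are closest to $p$, and use $Vz-p$ in Steps 8 and 9. The descent estimate and the separation argument are unchanged. It remains to replace Lemma 2.

Keep $m$ and $b$ as in (6). For a compact convex set $Y\subset\mathbb R^d$, let

$$Z(Y)=(2\pi b^2)^{-d/2}\int\exp\Big(-\frac{\operatorname{dist}(y,Y)^2}{2b^2}\Big)\,dy.$$

This is a rescaled Wills functional; see [19] for its use in prediction. Hadwiger's formula [13] and McMullen's inequality [17] give

$$\ln Z(Y)\le b^{-1}\,\mathbb E\max_{y\in Y}\zeta^Ty,$$

where $\zeta$ is a standard Gaussian vector.

Let $w=|W|$ and $Y=VX$. If $w>0$, round the components of $x\in X$ in $W$ down to multiples of $\rho/w$. What is left over, including the components outside $W$, is nonnegative and has mass at most $2\rho$. So, for every $w\ge0$, the set $Y$ is covered by at most $(1+w/\rho)^w$ translates of $2\rho\operatorname{conv}\{v_i\}$.

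The functional $Z$ is subadditive over coverings, and $\mathbb E\max_i\zeta^Tv_i\le2\sqrt{\ln n}$. Therefore

$$\ln Z(Y)\le\Gamma:=w\ln(1+w/\rho)+4m\sqrt{\ln n}.$$

Let $\nu$ have the log-concave density proportional to the integrand of $Z(Y)$. Set $M=\lceil3(1+\Gamma)\rceil$ and $R=2b\ln(3M)$.

For $x\in X$, the density of $\nu$ is at least $\exp(-\Gamma)$ times that of the Gaussian law $\mathcal N(Vx,b^2I)$. Under that law, a cut satisfied by $Vx$ with margin $R$ is violated with probability at most $\exp(-R^2/(2b^2))\le1/(3M)$. So $M$ such cuts would leave $\nu$-measure at least $\frac23\exp(-\Gamma)>\exp(-M/3)$, contradicting Grünbaum's inequality.

With this value of $M$, the count in Proposition 3 grows by a factor $O(\sqrt{\log n})$. The proofs of Theorems 1 and 2 then apply. □

## 6 Conclusions

For smooth convex minimization over the simplex and the ℓ₁-ball, the multiplier index $k^*$ plays the role of the dimension. Up to logarithmic factors, $k^*$ calls reduce the problem to $O(k^*)$ variables. For each multiplier vector, the resulting bounds for minimization and for identification cannot be improved by any randomized first-order method, again up to logarithmic factors.

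The method is a tool for complexity analysis, and we make no claim about its practical speed. It remains open whether the logarithmic factors can be removed, and whether the same number of calls can be achieved with iterations as cheap as those of a Frank-Wolfe method.
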